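# The Growth Rate of the Smallest Safe Scenario Tree for Feedback Min–Max Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback min–max predictive control of a constrained linear system is usually solved on a tree with $q^N$ scenarios, where $q$ is the number of vertices of the uncertainty polytope and $N$ is the horizon. This note asks how small the tree can be when its scenarios may be taken from a second polytope that contains the first in its interior. The robustness guarantee is required for every plant whose state and input matrices depend only on $k$ prescribed uncertainty components. The minimum number of scenarios is proved to be $\rho^{N+o(N)}$, where $\rho$ is the larger of a nested-polytope number and the exponential of a quantizer entropy. Two fixed plants give the lower bound at every horizon. For additive disturbances in a square, with scenarios in the doubled square, the minimum is $(4/3^{3/4})^N2^{\Theta(\sqrt N)}$.**

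***Index Terms*—Entropy, predictive control for linear systems, scenario trees, uncertain systems.**

## I. INTRODUCTION

Feedback min–max model predictive control (MPC) optimizes the worst-case cost over all causal control laws. For linear systems with polytopic uncertainty, convexity reduces this problem to a finite one on the tree of all vertex sequences [1]–[3]. The decomposition algorithm of Muñoz de la Peña, Alamo, Bemporad, and Camacho [4] solves one small linear program per node in each iteration, so its effort is governed by the size of the tree. Its standard form, however, accepts any tree, with different data at each node. It is therefore natural to ask for the smallest tree that can be supplied without losing the robustness guarantee, given a margin by which the scenarios may exceed the true uncertainty.

Several ways of reducing the problem are known. An uncertainty set of dimension $d$ can be enclosed in a polytope with fewer vertices, but this leaves at least $(d+1)^N$ scenarios. Branching can be stopped after a robust horizon [5], and the guarantee restored by tubes designed for the plant [6]. The control laws can be restricted to affine or separable ones [7], [8]. The closest works are [9] and its multistage extension [10]. For covering problems with nonnegative right-hand-side uncertainty, they construct dominating simplices and bound the inflation that these require. They do not determine the least number of scenarios for a prescribed inflation.

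In this note, the exponential growth rate of that number is determined for any two strictly nested polytopes, when the tree must be valid for all plants with a given uncertainty structure. The answer depends on how the uncertainty enters. If all of it may enter the state and input matrices, enclosing the uncertainty set is exactly optimal. If it is additive, the rate is an entropy that tends to zero as the margin grows. In the mixed case, a sufficiently large finite margin makes the additive components cost only a polynomial factor.

Some of the tools have precedents in other settings. Barycentric interpolation on trees is used in stochastic programming [11]. Entropy-coded mixtures of quantizers come from causal source coding [12], and unbiased quantization with shared randomness is studied in [13]. The lower bound is related to entropy arguments for repeated games [14], and the sampling step of the construction follows the idea of [15].

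## II. PROBLEM FORMULATION

The plants considered have the form

$$x(t+1)=A(w(t))x(t)+B(w(t))u(t)+D(w(t)),\tag{1}$$

$$G_xx(t)+G_uu(t)\le g,\qquad x(N)\in X_f,\tag{2}$$

where $X_f$ is a polyhedron and $A,B,D$ are affine in $w$. The uncertainty belongs to a polytope $W\subset\mathbb R^d$ with vertices $v^1,\dots,v^q$.

Fix $0\le k\le d$, and let $\Pi w$ denote the first $k$ components of $w$. The class $\mathcal P_k$ consists of all plants, of any state and input dimensions, in which $A$ and $B$ depend only on $\Pi w$. Thus $\mathcal P_0$ is the additive class and $\mathcal P_d$ is the class of [4].

Let $S$ be a polytope with $W\subset\operatorname{int}S$. The typical choice is $S=\lambda W$, with $\lambda>1$ and $0\in\operatorname{int}W$. A *scenario tree* $T$ is a finite rooted tree whose leaves are all at level $N$. Node $i$ has level $n(i)$ and set of children $I(i)$. Each node $c$ other than the root has a label $w_c\in S$.

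The problem on $T$ assigns a state to every node and an input to every nonleaf node. The root state is $x$, the constraints (2) hold along every path, and

$$x_c=A(w_c)x_i+B(w_c)u_i+D(w_c),\qquad c\in I(i).$$

The cost of a path is the sum of $\|Qx_i\|_\infty+\|Ru_i\|_\infty$ over its nonleaf nodes, plus $\|Px_i\|_\infty$ at its leaf. The minimum of the largest path cost is denoted by $V_T(x)$, and is $+\infty$ if the problem is infeasible.

In the *vertex tree*, every nonleaf node has $q$ children labeled $v^1,\dots,v^q$. Its value $V_W$ is the feedback min–max value against all uncertainty sequences in $W$ [1]–[4]. The value $V_S$ is defined in the same way for $S$.

*Definition 1:* A tree $T$ is *safe* if $V_W(x)\le V_T(x)$ for every plant in $\mathcal P_k$, all weights, and every $x$. The least number of leaves of a safe tree is denoted by $L_N$.

A policy that is robust for $S$ can be applied along any tree. Hence a safe tree satisfies

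$$V_W(x)\le V_T(x)\le V_S(x),$$

and its conservatism is at most that of designing for $S$.

## III. GROWTH RATE OF THE SMALLEST SAFE TREE

The rate is determined by two numbers. Throughout, $\log$ is in base two and $H$ is Shannon entropy.

The first number, $r$, is the least number of points of $S$ whose projections contain $\Pi W$ in their convex hull. For $k=0$, $r=1$.

For the second, a *quantizer* $f$ consists of labels $s_c\in S$, one for each of $q(k+1)$ outputs, and a stochastic matrix $F$ with $q$ rows, such that the means

$$\bar f_j=\sum_cF_{jc}s_c$$

satisfy $\Pi\bar f_j=\Pi v^j$ for all $j$. Outputs may be left unused. The quantizers form a compact set. A Borel probability measure $p$ on this set is an *unbiased mixture* if $\mathbb E_p\bar f_j=v^j$ for all $j$. Define

$$h=\max_\pi\ \min_{p\text{ unbiased}}\ \mathbb E_pH(\pi F),\tag{3}$$

where $\pi$ ranges over the probability row vectors of length $q$.

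Each quantizer must therefore reproduce the parametric components in the mean. The additive components need only be reproduced by the mixture.

*Theorem 1:* Let $W\subset\operatorname{int}S$ and $\rho=\max\{r,2^h\}$. For the class $\mathcal P_k$,

$$\rho^N\le L_N\le\rho^N2^{\varepsilon_N},\qquad
\varepsilon_N=\begin{cases}O(\sqrt N),&2^h>r,\\ O(\sqrt{N\log N}),&2^h=r,\\ 2\log N+O(1),&2^h<r.\end{cases}$$

The constants depend only on $W$, $S$, and $k$. If $k=d$, then $L_N=r^N$ exactly.

The upper and lower bounds are proved in Sections IV and V. They use the two sides of the saddle point in (3).

*Lemma 1:*

a) There are a finitely supported unbiased mixture $p$ and finite lengths $\ell_f(c)\ge0$, defined on the used outputs of its quantizers, such that

$$\sum_c2^{-\ell_f(c)}\le1,\qquad \mathbb E_p\sum_cF_{jc}\ell_f(c)\le h\quad\text{for all }j.\tag{4}$$

b) There are a probability vector $\pi$, with support $J$, and vectors $y_j\in\mathbb R^d$ such that

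$$H(\pi F)\ge h+\sum_{j\in J}\pi_j\,y_j^T(\bar f_j-v^j)\tag{5}$$

for every quantizer that satisfies $\bar f_j=v^j$ for $j\notin J$.

*Proof:* The unbiased mixtures form a nonempty, convex, weakly compact set. The objective in (3) is continuous, linear in $p$, and concave in $\pi$. By the minimax theorem [16], it has a saddle point $(p^*,\pi)$.

a) Put $\ell_f(c)=-\log(\pi F)_c$ and $\bar\ell_j(f)=\sum_cF_{jc}\ell_f(c)\in[0,\infty]$, with $0\cdot\infty=0$. The one-sided derivative of $H(\pi F)$, as $\pi$ moves toward the $j$th unit vector, is $\bar\ell_j(f)-H(\pi F)$. By concavity, the difference quotients increase to this derivative and are uniformly bounded below. Monotone convergence and the optimality of $\pi$ give $\mathbb E_{p^*}\bar\ell_j\le h$.

The random vector $(\bar f_j,\bar\ell_j(f))_{j\le q}$ is thus integrable. Its mean is a convex combination of finitely many of its finite values, and this combination defines $p$. Since every $\bar\ell_j(f)$ is finite for the selected quantizers, each used output has finite length.

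b) On the affine space of tuples $(m_j)$ with $\Pi m_j=\Pi v^j$, let $\phi(m)$ be the infimum of $\mathbb E_pH(\pi F)$ subject to $\mathbb E_p\bar f_j=m_j$ for all $j$. This function is convex and nonnegative, and it equals $h$ at $(v^j)$. It is finite near $(v^j)$, because $W\subset\operatorname{int}S$ makes the map $j\mapsto m_j$ a quantizer there. Hence it has a subgradient $(\xi_j)$ at $(v^j)$. Since $H(\pi F)\ge\phi(\bar f)$, inequality (5) holds with $y_j=\xi_j/\pi_j$. ∎

The next corollary shows that, beyond a finite margin, the additive components do not affect the growth rate when parametric uncertainty is present.

*Corollary 1:* Let $0\in\operatorname{int}W$ and $S=\lambda W$ with $\lambda>1$. If $k=0$, then $\rho\le q^{1/\lambda}$. If $k\ge1$ and $\lambda$ is sufficiently large, then

$$(k+1)^N\le L_N=O\big(N^2(k+1)^N\big).$$

*Proof:* For $k=0$, mix the quantizer $j\mapsto\lambda v^j$, with weight $1/\lambda$, and the constant quantizer $0$. This gives $h\le(\log q)/\lambda$.

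For $k\ge1$, let $W\subset[-a,a]^d$. Consider the simplex with vertices $-a\mathbf 1$ and $-a\mathbf 1+\tau e_l$, $l=1,\dots,d$. For large $\tau$ it contains $W$, and every point of $W$ has barycentric weight at least $1-2ad/\tau$ on the first vertex. These weights define an unbiased quantizer whose entropy is less than one for every $\pi$, provided $\tau$ is large enough. Once $\lambda W$ contains this simplex, $r=k+1$ and $h<1\le\log r$. ∎

## IV. TREE CONSTRUCTION ALGORITHM

Safety will be established by interpolation. Suppose that every word $(j_1,\dots,j_N)$ of vertex indices defines a random path $i_0,\dots,i_N$ from the root of $T$. The transition probabilities at step $t$ may depend only on $i_{t-1}$ and $j_1,\dots,j_t$. They are called *interpolation weights* if, for every word and every $t$,

$$\mathbb E[\Pi w_{i_t}\mid i_{t-1}]=\Pi v^{j_t},\tag{6a}$$

$$\mathbb E\,w_{i_t}=v^{j_t}.\tag{6b}$$

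*Lemma 2:* A tree with interpolation weights is safe. Moreover, each feasible solution on it gives a feasible solution on the vertex tree with the same root input and no larger cost.

*Proof:* Assign $\mathbb Ex_{i_t}$ and $\mathbb Eu_{i_t}$ to the node $(j_1,\dots,j_t)$ of the vertex tree. These means do not depend on later indices. As $A$ and $B$ are affine in $\Pi w$ and $D$ is affine in $w$, (6) gives

$$\mathbb Ex_{i_t}=A(v^{j_t})\,\mathbb Ex_{i_{t-1}}+B(v^{j_t})\,\mathbb Eu_{i_{t-1}}+D(v^{j_t}).$$

Averaging preserves (2). By convexity, the cost of each vertex path is at most the expected cost of the corresponding random path. ∎

Three kinds of branching rule are used. Each has labeled outputs whose lengths satisfy the first inequality in (4).

1. The *regular rules* are the quantizers of Lemma 1a.
2. The *fallback rule* has as outputs the $r$ points that define $r$, each of length $\log r$. On input $j$, it uses a fixed distribution whose projected mean is $\Pi v^j$.
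3. The *correcting rule* has the $q2^{d-k}$ outputs $v^j+\alpha\sigma$, with $\sigma\in\{0\}^k\times\{-1,1\}^{d-k}$, each of length $\log(q2^{d-k})$. Here $\alpha>0$ is small enough for these points to lie in $S$. Its transition probabilities are chosen below.

The fallback rule limits the growth of paths that have become too long, at the price of a bias in the additive components. The correcting rule cancels this bias.

Let $\Lambda\ge1$ bound all the lengths, let $b$ be the diameter of $S$ in the infinity norm, and put $C=1+b/\alpha$. The parameters of the algorithm are probabilities $\eta_1,\dots,\eta_N$, a budget $\beta\ge N\log r$, and an integer $K$.

**Algorithm 1**

```
REPEAT K times, independently
   FOR t = 1,...,N, independently
      With probability η_t, let f_t be the correcting rule.
      Otherwise, draw the regular rule f_t from p.
   END FOR
   Create a root with Z = N log r.
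   FOR t = 1,...,N and each node i of level t−1
      IF Z(i) ≤ β, select f_t. ELSE select the fallback rule.
      Give i one child c for each output of the selected rule,
      with its label, and set Z(c) = Z(i) + length(c) − log r.
   END FOR
END REPEAT
Identify the K roots. Stop.
```

*Theorem 2:* For all sufficiently large $N$, the parameters can be chosen so that Algorithm 1 returns a tree with at most $\rho^N2^{\varepsilon_N}$ leaves. With probability at least $1-2^{-N}$, this tree has interpolation weights.

*Proof:* *Step 1: Size.* A fallback step leaves $Z$ unchanged, so $Z\le\beta+\Lambda$ at every node. At a leaf, $Z$ is the total length of the path. By induction on the level, the sum of $2^{-\text{length}}$ over the paths of one of the $K$ trees is at most one. The number of leaves is therefore at most

$$K\,2^{\beta+\Lambda}.\tag{7}$$

*Step 2: Weights.* Given a word, choose one of the $K$ trees uniformly and follow its rules with inputs $j_1,j_2,\dots$. All outputs of the correcting rule have the same length. Its transition probabilities therefore affect neither the rules selected later nor the labels produced at other steps.

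Let $\delta_t$ bound, for every word, the probability that step $t$ is a fallback step. This probability is taken over both the schedule $f_1,\dots,f_N$ and the path. Suppose that

$$\eta_t\ge C(\delta_t+N^{-1/2}),\qquad t=1,\dots,N.\tag{8}$$

Fix $(j_1,\dots,j_t)$. For a given schedule, let $\mu$ be the probability that step $t$ uses the correcting rule, and let

$$e=\mathbb E\big[(w_{i_t}-v^{j_t})\,\mathbf 1\{\text{step }t\text{ does not use the correcting rule}\}\big].$$

Then $\Pi e=0$ and $\|e\|_\infty\le b$. The occurrence of a fallback at step $t$ is independent of $f_t$, and $p$ is unbiased. Hence, over random schedules, the mean of $\mu$ is at least $\eta_t-\delta_t$ and the mean of $e$ has norm at most $b\delta_t$.

Let $\bar\mu$ and $\bar e$ be the averages over the $K$ schedules. Hoeffding's inequality [17] and a union bound show that

$$\bar\mu\ge\eta_t-\delta_t-N^{-1/2},\qquad\|\bar e\|_\infty\le b(\delta_t+N^{-1/2})$$

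for all $t$ and all words, except with probability at most $2(d+1)Nq^N\exp(-K/(2N))$. A choice $K=O(N^2)$ makes this at most $2^{-N}$.

By (8), $\bar\mu>0$ and $\|\bar e\|_\infty\le\alpha\bar\mu$. The point $v^{j_t}-\bar e/\bar\mu$ is thus a convex combination of the outputs $v^{j_t}+\alpha\sigma$. Use this combination for the correcting rule at step $t$ of this word. Then (6b) holds exactly. Condition (6a) holds for all three kinds of rule, and hence also at the common root.

*Step 3: Parameters.* Fix a word. Until the first fallback, $Z$ coincides with

$$Z^\circ_\tau=N\log r+\sum_{t\le\tau}(\ell_t-\log r),$$

where $\ell_t$ is the length produced by $f_t$ on input $j_t$. The $\ell_t$ are independent, lie in $[0,\Lambda]$, and have means at most $h+\Lambda\eta_t$. The maximal form of Hoeffding's inequality [17] gives, for $a>0$,

$$\Pr\Big\{\max_{\tau\le t}(Z^\circ_\tau-\mathbb EZ^\circ_\tau)\ge a\Big\}\le\exp\big(-2a^2/(t\Lambda^2)\big).\tag{9}$$

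Suppose first that $\kappa=h-\log r\ge0$. For $\Delta>0$, set

$$\delta_t=\exp\Big(-\frac{2(\Delta+(N-t)\kappa)^2}{N\Lambda^2}\Big),\qquad \beta=Nh+\Delta+\Lambda\sum_t\eta_t,$$

with $\eta_t$ defined by equality in (8). For $\tau\le t$, one has $\beta-\mathbb EZ^\circ_\tau\ge\Delta+(N-t)\kappa$. By (9), $\delta_t$ is a valid bound.

- If $\kappa>0$, take $\Delta=\Lambda\sqrt{N\ln(2C)}$. Then $\delta_t\le1/(2C)$, and comparison with a Gaussian integral gives $\sum_t\delta_t=O(\sqrt N)$. Thus $\beta=Nh+O(\sqrt N)$.
- If $\kappa=0$, take $\Delta=\Lambda\sqrt{N\ln N}$. Then $\delta_t=N^{-2}$ and $\beta=Nh+O(\sqrt{N\log N})$.

In both cases, $\eta_t\le1$ for large $N$.

Suppose now that $h<\log r$. Choose constants $\eta\in(0,1]$ and $\theta>0$ with $h+\Lambda\eta\le\log r-\theta$. Set $\eta_t=\eta$ and $\beta=N\log r+\Delta$. By (9), the probability of any fallback is at most

$$\sum_{\tau\ge1}\exp\Big(-\frac{2(\Delta+\tau\theta)^2}{\tau\Lambda^2}\Big)\le\exp\Big(-\frac{4\Delta\theta}{\Lambda^2}\Big)\sum_{\tau\ge1}\exp\Big(-\frac{2\tau\theta^2}{\Lambda^2}\Big).$$

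A constant $\Delta$ makes this at most $\eta/(2C)$, and then (8) holds for large $N$.

Substitution in (7) gives the three stated bounds. ∎

The vertex tree covers the remaining small values of $N$. If $k=d$, the fallback rule alone satisfies (6), so $L_N\le r^N$. This proves the upper bounds of Theorem 1.

Definition 1 concerns a single optimization. For receding horizon use, recursive feasibility can be obtained at the same growth rate by cycling through several trees.

*Corollary 2:* There is a periodic sequence of safe trees of depth $N$, each with at most $\rho^N2^{o(N)}$ leaves, with the following property. Consider a plant in $\mathcal P_k$ for which every $x\in X_f$ has an admissible input keeping the successor in $X_f$ for all $w\in S$. If the first problem is feasible, the receding horizon controller that uses these trees in turn remains feasible for every uncertainty sequence in $W$.

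*Proof:* Let $m=\lceil N^{2/3}\rceil$. Let $T^*$ be a tree of depth $m$ with interpolation weights and at most $\rho^m2^{\varepsilon_m}$ leaves, and let $E$ be the vertex tree of depth one. Write $TT'$ for the tree obtained by attaching $T'$ at each leaf of $T$. Let $T_l$ consist of the first $N$ levels of $E^lT^*T^*\cdots$.

Concatenation and truncation preserve interpolation weights, so $T_l$ is safe. For $l\le m$, it has at most $q^m(\rho^m2^{\varepsilon_m})^{\lceil N/m\rceil}=\rho^N2^{o(N)}$ leaves. The controller uses $T_m,T_{m-1},\dots,T_1,T_m,\dots$.

For $l\ge1$, the children of the root of $T_l$ carry identical subtrees, whose feasible set is convex. The actual successor is a convex combination of the states of these children, so it belongs to that set. By the assumption on $X_f$, it is feasible for $T_{l-1}$.

Finally, $T_0=T^*T'$ and $T_m=E^mT'$ for the same tree $T'$. Apply the safety of $T^*$ with the feasible polyhedron of $T'$ as terminal set. This shows that feasibility for $T_0$ implies feasibility for $T_m$. ∎

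## V. LOWER BOUND

A tree that is too small can report feasibility when no robust controller exists.

*Theorem 3:* There are two plants in $\mathcal P_k$, depending only on $W$, $S$, and $k$, with the following property. For every $N$ and every tree $T$ with fewer than $\rho^N$ leaves, one of them has an initial state with $V_T(x)<\infty=V_W(x)$.

*Proof:* Let $\pi$ be a probability vector with support $J$, and let $y_j\in\mathbb R^d$. Consider the plant with state $x\in\mathbb R^J$, inputs $a_j\in\mathbb R$ and $z_j\in\mathbb R^k$, and

$$x_j^+=a_j+z_j^T\Pi(w-v^j)+y_j^T(w-v^j),\qquad x_j\le\sum_{l\in J}\pi_la_l,\qquad j\in J.\tag{10}$$

The terminal set is $\{x\le0\}$. In this proof, $x_j$ denotes a component of the state.

Whatever the input, the uncertainty can be taken as $v^j$ with $a_j$ maximal, which gives $x_j^+=a_j\ge\max_lx_l$. Hence

$$V_W(x)=\infty\quad\text{whenever }\max_jx_j>0.\tag{11}$$

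*First plant.* Take $\pi$ and $y_j$ from Lemma 1b. Let $L(i)$ be the number of leaves of the subtree at $i$, and put

$$G(i)=(N-n(i))h-\log L(i).$$

It is shown by backward induction that this subtree is feasible from every state with $\max_jx_j<G(i)$. At a leaf, $G=0$ and the claim is immediate. At any other node, define

$$a_j^*=\sup_{z}\ \min_{c\in I(i)}\big[G(c)-y_j^T(w_c-v^j)-z^T\Pi(w_c-v^j)\big]\in(-\infty,\infty].$$

For each $a_j<a_j^*$, some $z_j$ gives $x_j^+<G(c)$ at all children. It therefore suffices to prove $\sum_j\pi_ja_j^*\ge G(i)$, and all $a_j^*$ may be assumed finite.

By linear programming duality, there are probability vectors $(F_{jc})_{c\in I(i)}$ with

$$\sum_cF_{jc}\Pi w_c=\Pi v^j,\qquad a_j^*=\sum_cF_{jc}\big[G(c)-y_j^T(w_c-v^j)\big].$$

Taking basic solutions, each has at most $k+1$ nonzero entries. Use the children that occur as outputs, and send each $j\notin J$ to a new output labeled $v^j$. The result is a quantizer to which (5) applies. The vector $\nu=\pi F$ is supported on $I(i)$, and

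$$\sum_{j\in J}\pi_ja_j^*\ge\sum_c\nu_cG(c)+h-H(\nu)=(N-n(i))h-\sum_{c:\,\nu_c>0}\nu_c\log\frac{L(c)}{\nu_c}\ge G(i).$$

The last step is Jensen's inequality, and the induction is complete.

If $T$ has fewer than $2^{hN}$ leaves, then $G$ is positive at the root. A small positive state is then feasible on $T$, while (11) holds.

*Second plant.* Take $\pi$ uniform and $y_j=0$. With zero inputs, every subtree is feasible from every $x\le0$. Call a node *free* if its subtree is feasible from all states. Leaves are not free.

Let $i$ be a nonleaf node with fewer than $r$ nonfree children. By the definition of $r$, some $\Pi v^j$ lies outside the convex hull of their projected labels. Given $x$, set $a_j=q\max\{0,\max_lx_l\}$. By strict separation, $z_j$ can be chosen so that $z_j^T\Pi(w_c-v^j)\le-a_j$ at every nonfree child. Set all other inputs to zero. This input is admissible and gives a nonpositive state at every nonfree child. Hence $i$ is free.

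Every nonfree nonleaf node therefore has at least $r$ nonfree children. If $T$ has fewer than $r^N$ leaves, its root is free, and (11) completes the proof. ∎

Theorem 1 follows from Theorems 2 and 3.

## VI. EXAMPLE

The double integrator studied in [4] has an additive disturbance in a square, so its vertex tree has $4^N$ leaves. After scaling, $W=[-1,1]^2$. Put

$$h_0=H(1/4,3/4)=2-\tfrac34\log3\approx0.811.$$

*Theorem 4:* For $W=[-1,1]^2$, $S=\lambda W$, and $k=0$,

$$\rho=\begin{cases}4\cdot3^{-\frac32(1-1/\lambda)},&1<\lambda\le2,\\[2pt](16/3^{3/2})^{1/\lambda},&\lambda\ge2.\end{cases}$$

For $\lambda=2$, $\log L_N=h_0N+\Theta(\sqrt N)$. The order $\sqrt N$ in Theorem 1 therefore cannot be improved in general.

*Proof:* *The rate.* Take $\pi$ uniform and put $\gamma(f)=\frac1{8\lambda}\sum_j(v^j)^T\bar f_j$. A deterministic quantizer partitions the four vertices into cells, and

$$\gamma(f)\le\frac18\sum_{\text{cells}}\Big\|\sum_{j\in\text{cell}}v^j\Big\|_1.$$

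The possible cases are the following.

| Cell sizes | 4 | 3+1 | 2+2 | 2+1+1 | 1+1+1+1 |
|---|---|---|---|---|---|
| Upper bound on $\gamma$ | 0 | 1/2 | 1/2 | 3/4 | 1 |
| $H(\pi F)$ | 0 | $h_0$ | 1 | 3/2 | 2 |

In each case $H(\pi F)\ge\psi(\gamma(f))$, where

$$\psi(\gamma)=\max\{2h_0\gamma,\ h_0+(2-h_0)(2\gamma-1)\}.$$

For fixed labels, $H(\pi F)-\psi(\gamma(f))$ is concave in $F$, so the inequality extends to all quantizers. An unbiased mixture has $\mathbb E\gamma=1/\lambda$. Jensen's inequality gives $h\ge\psi(1/\lambda)$.

For the reverse inequality, consider three mixtures:

- The constant output $0$ has mean $0$ and entropy $0$.
- Choose $l$ uniformly, and output $\lambda v^l$ if $j=l$ and $-\lambda v^l$ otherwise. The mean is $\lambda v^j/2$. By concavity, the expected entropy is at most $h_0$ for every $\pi$.
- The output $\lambda v^j$ has mean $\lambda v^j$ and entropy at most $2$.

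Combine the first two if $\lambda\ge2$, and the last two if $\lambda\le2$, with the weights that give mean $v^j$. This proves $h=\psi(1/\lambda)$, and $\rho=2^h$ is as stated.

*The second-order term.* Let $\lambda=2$. The upper bound follows from Theorem 1. For the lower bound, let $T$ be safe with $L$ leaves, and put $\Delta=\log L-Nh_0\ge0$.

Use plant (10) with $\pi$ uniform and $y_j=v^j/2$. Define $\widetilde G=0$ at the leaves and

$$\widetilde G(i)=\frac14\sum_j\min_{c\in I(i)}\big[\widetilde G(c)-y_j^T(w_c-v^j)\big].$$

Taking $a_j$ equal to the $j$th minimum shows that the subtree at $i$ is feasible whenever $\max_jx_j\le\widetilde G(i)$. By safety and (11), $\widetilde G\le0$ at the root.

Fix a minimizing child for each pair $(i,j)$. This partitions the vertices at every nonleaf node, and independent uniform indices $j_1,\dots,j_N$ determine a random path. Let $X$ be minus the logarithm of the probability of its leaf. Then $\mathbb E2^X\le L$ and $\mathbb EX\le\log L$. Let $Y$ count the nonleaf nodes on the path whose partition is not of type 3+1.

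The cases above give $2\gamma-1\le H-h_0$ for type 3+1, and $2\gamma-1\le H-1$ for every other type. Summing along the path,

$$0\le\mathbb E\sum_ty_{j_t}^T(w_{i_t}-v^{j_t})\le\mathbb EX-Nh_0-(1-h_0)\mathbb EY.$$

Hence $\mathbb EY\le\Delta/(1-h_0)$.

At each nonleaf node, mark the singleton vertex if the type is 3+1, and mark $v^1$ otherwise. Let $X'_t=2$ if $v^{j_t}$ is the vertex marked at $i_{t-1}$, and $X'_t=\log(4/3)$ otherwise. The $X'_t$ are independent and identically distributed, with mean $h_0$ and positive variance. Their sum $X'$ satisfies $|X-X'|\le2Y$.

By the central limit theorem, $\mathbb E(X'-Nh_0)_+\ge c_0\sqrt N$ for some $c_0>0$ and all large $N$. Since $z_+\le2^z$ for every real $z$,

$$c_0\sqrt N\le\mathbb E(X-\log L)_++\Delta+2\,\mathbb EY\le1+\Delta+\frac{2\Delta}{1-h_0}.$$

Thus $\Delta=\Omega(\sqrt N)$. ∎

Table I lists the optimal growth factors. In comparison, any polygon enclosing the square gives a factor of at least three.

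**TABLE I. Growth factor per prediction step for additive disturbances in a square**

| $\lambda$ | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Vertex tree | 4 | 4 | 4 | 4 | 4 |
| Bound $4^{1/\lambda}$ of Corollary 1 | 3.031 | 2.520 | 2 | 1.587 | 1.414 |
| Optimal $\rho$ | 2.877 | 2.309 | 1.755 | 1.455 | 1.325 |

Algorithm 1 is designed for long horizons, but Lemma 2 also gives savings for short ones. For $\lambda=2$ and even $N$, join two trees at the root. One branches over the labels $2v^j$ during the first half of the horizon, and the other during the second half. At all other steps, each node has a single child labeled $0$. Choosing either tree with probability $1/2$ gives interpolation weights. For $N=6$, the longest horizon reported in [4], this safe tree has 128 leaves instead of 4096. By Theorem 3, every safe tree has at least 30.

Finally, let the first component of the square be parametric, so that $k=1$ and $r=2$, and take $\lambda=7$. Represent the first component by the labels $-1$ and $7$. The label $7$ then has probability at most $1/4$. Multiply the second component by $7$ in a quantizer of weight $1/7$, and replace it by zero otherwise. This mixture is unbiased and gives $h\le h_0+1/7<1$. Hence $2^N\le L_N=O(N^22^N)$, and the growth factor is that of the uncertain parameter alone.

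## VII. CONCLUSION

For strictly nested polytopes, the growth rate of the smallest scenario tree that is safe for the class $\mathcal P_k$ has been determined. Under a terminal invariance assumption, the same rate is compatible with recursive feasibility. The resulting problems are multistage min–max linear programs, so the decomposition of [4] applies to them when feasibility cuts are included.

The lower bound concerns scenario trees and does not exclude smaller ones for a particular plant. For $k\ge1$ it uses an uncertain input matrix, and the exact rate for plants with uncertain $A$ and known $B$ is not settled here.
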